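# SybilCover: Nearly Instance-Optimal Sybil-Resistance on Undirected Social Networks with Bounded Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system has two main kinds of evidence against sybil identities: voting history, and a social network in which links to honest users are scarce. Known guarantees from history need a few honest voters to cover many objects. Known guarantees from the network typically need good expansion, and they count admitted identities instead of bad recommendations.

We determine what the two achieve together, for one user and a fixed undirected network of $N$ identities. At most $g$ links join the *guides*, who never vote for bad objects, to everyone else, and some guide votes in every round. The answer is the value $\Delta$ of a linear program. On **every** honest network and voting pattern, an attacker that at most doubles the identities and objects can force $\Delta/32-2$ expected bad recommendations, even from an algorithm designed for that instance. Our polynomial-time algorithm, *SybilCover*, is not told the instance. It makes $O(K\Delta\log^4N)$ expected bad recommendations when each round offers at most $K$ objects. For bounded $K$, it is therefore optimal on each instance up to a polylogarithmic factor.

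## 1. Introduction

Open recommendation systems rely on votes, and an attacker who can create identities at will can supply most of them [7]. Such an attacker has an easy target, since only a small fraction of honest users vote on any one object. Two lines of work offer provable protection.

**History, social links, and previous efforts.** DSybil, by Yu, Shi, Kaminsky, Gibbons and Xiao [22], learns from a user's feedback whom she should trust. Its *loss*, the number of bad recommendations, is $O(D\log M)$. Here $M$ bounds the sybil voters per object, and the *dimension* $D$ is the number of honest voters needed to cover a constant fraction of the good objects. The guarantee is weak if each honest user votes only rarely.

SybilGuard [21], SybilLimit [20] and SumUp [18] use a social network in which only $g$ *attack edges* join honest and sybil identities. They assume that the honest region mixes quickly or expands well, which measurements call into question [15]. They may also admit on the order of $g$ sybil voters. Yu et al. [22] point out that this can be enough to outvote the honest users on every object. They also note that SumUp's use of feedback comes with no proved bound on loss.

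**Our goal and approach.** Small dimension and fast mixing are sufficient conditions, each for its own defense. We look for the condition that is also necessary:

*Given the honest users' network, their votes, and the number of attack edges, how much loss is unavoidable? Can one efficient algorithm always come close to it?*

Our algorithm places trust in *committees*, which are sets of identities derived from the network. An honest committee can build a long record even if each member votes once. Our attack clones parts of the honest network so that the clones cannot be told from the originals. The two constructions round a pair of dual linear programs, whose common value $\Delta$ we call the *network dimension*.

**Our contributions and results.** All results concern a single user and a fixed undirected network of $N$ identities.

- **A lower bound for every instance** (Theorem 8). For any honest network and voting pattern, every algorithm can be forced to lose $\Delta/32-2$ in expectation. The attack needs no more sybil identities than guides, and no more bad objects than good ones.
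- **One algorithm that nearly meets it** (Theorem 7). SybilCover runs in polynomial time and has expected loss $O(K\Delta\log^4N)$ on menus of at most $K$ objects. For larger menus there is a bound of the kind DSybil gives, in which the reciprocal of the fraction of covered objects replaces $K$. We claim near-optimality on each instance only for bounded $K$.
- **Neither small dimension nor fast mixing is needed** (Theorem 3). Suppose the honest network is connected and a constant fraction of each menu is good. Suppose also that guides vote independently at random, averaging $k$ votes per good object, with $k$ at least a suitable multiple of the logarithm of the number of objects. Then with high probability over these votes, the expected loss is $O((1+g/k)\log N)$.

The last result answers the objection above. An attacker whose links outnumber the honest votes on an object by a factor $g/k$ can cause only about $(g/k)\log N$ bad recommendations in total.

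## 2. Related Work

**Sybil defenses based on history.** Our model of rounds, guides and loss is that of DSybil [22], as is our trust update, a form of Winnow [13]. The $\Omega(D\log M)$ lower bound of [22] uses a specially built voting pattern, whereas ours applies to every pattern. DSybil allows unlimited identities over time, which our fixed network does not. Resnick and Sami [17] and Christiano [6] prove other manipulation-resistance guarantees, without a social network.

**Sybil defenses based on social networks.** Alvisi et al. [1] survey this area. SumUp [18] collects votes by a network flow and penalizes links after negative feedback. Ostra [14] limits unwanted messages by charging them to links. Recently, Bressan et al. [3] showed how to recover most corrupted vertices with label queries, assuming vertex expansion. We know of no earlier characterization of recommendation loss in terms of the network.

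**Online prediction on graphs.** In this literature a learner predicts the label of one vertex and then sees it. Herbster, Lever and Pontil [12] obtain $O(g\log N)$ mistakes for a cut of size $g$ by linearizing a spanning tree, a device that we reuse. Winnow has also been applied to trees [10]. Herbster [11] proves a bound that adds a covering term to a cut term, as $\Delta$ does. Cesa-Bianchi et al. [4] give nearly matching bounds for each graph, through random spanning trees. Our examples are *sets* of voters. A good object does not reveal which voters are honest, and the loss depends on how the honest ones are spread through the network.

**Network design.** We use Räcke's tree embedding [16] and the rounding of Garg, Konjevod and Ravi [9]. Chalermsook, Grandoni and Laekhanukit [5] combined these tools for survivable set connectivity, including demands without a fixed root. We adapt that approach to build one polynomial-size family of committees that works for every honest set and voting pattern. Our cloning argument is in the spirit of the covering proofs of Fischer, Lynch and Merritt [8].

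## 3. System Model and Attack Model

**The network.** The algorithm is given an undirected simple graph $G=(V,E)$ on $N\ge2$ identities. An unknown set $H$ of $n$ identities are the *guides*, and $\Gamma=G[H]$ is the *honest network*. All other identities count as sybil, including honest users with different tastes. At most $g$ edges join $H$ to $V\setminus H$. We write $\partial_\Gamma A$ for the edges of $\Gamma$ with exactly one endpoint in $A$, and similarly for other graphs.

**Objects and rounds.** There are $m$ rounds, where $m$ is finite but unknown. Each round offers a *menu* of objects, each of them good or bad. The algorithm sees who voted for each object and recommends one. The user, Alice, consumes it and reports whether it was good. The loss $L$ is the number of bad objects consumed.

Unless stated otherwise, guides never vote for bad objects. Let $S_t$ be the set of guides who vote for some good object in round $t$. We assume that $S_t\neq\emptyset$.

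**Attack model.** An *honest instance* $\mathcal I$ consists of $\Gamma$, the good objects of each round, and the guides' votes on them. The adversary knows $\mathcal I$. It extends $\Gamma$ to $G$, names the identities and objects, adds bad objects, and casts all sybil votes. It may adapt to the algorithm's past coin flips, but it fixes each round before the algorithm chooses in that round. Our algorithm is not told $H$, $\mathcal I$ or $g$.

**Network dimension.** Let $y\in\mathbb R_{\ge0}^H$ and $z\ge0$, and write $y(A)=\sum_{v\in A}y_v$. The pair $(y,z)$ *serves* a nonempty set $S\subseteq H$ if

$$y(A)+z\,|\partial_\Gamma A|\ \ge\ 1\qquad\text{whenever } S\subseteq A\subseteq H. \tag{1}$$

Equivalently, one unit of flow can reach $S$ when each guide $v$ supplies up to $y_v$ and each honest link carries up to $z$. For a nonempty family $\mathcal S$ of such sets, define

$$\Delta(\Gamma,\mathcal S,g)=\min\{\,y(H)+gz\ :\ (y,z)\text{ serves every }S\in\mathcal S\,\}. \tag{2}$$

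The *network dimension* of the instance is $\Delta=\Delta(\Gamma,\{S_1,\dots,S_m\},g)$. Taking $A=H$ shows that $y(H)\ge1$, so $\Delta\ge1$.

Informally, $y(H)$ is the cost of learning to trust guides directly. The term $gz$ is the cost of letting trust cross links, some of which are attack edges.

## 4. Combining Links and Feedback: The Obvious, the Subtle, and the Challenge

**The obvious.** A vote for a good object should reflect well on the voter's neighbors. A vote for a bad object should weaken the links that vouched for it.

**The subtle.** Feedback does not identify the guilty link. If we penalize whole paths, the attacker can send bad votes across an honest bottleneck and silence the community behind it. If we restore links after good objects, sybil identities can repair their attack edges by copying honest votes. Moreover, the right amount of trust to pass along a link depends on $g$ and on the honest voting pattern, and both are unknown.

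**The challenge.** We avoid assigning blame to links. The network is used once, to list committees, and feedback then chooses among them. Listing all subsets would make the logarithm in the loss bound linear in $N$. So the list must be short, yet for each of the exponentially many choices of $H$ it must contain a light fractional cover made entirely of guides.

## 5. SybilCover Recommendation Algorithm

We proceed in stages. Section 5.1 analyzes an arbitrary family of committees, Section 5.2 gives a simple family, and Section 5.3 gives the full one.

### 5.1. Trusting Committees

**Algorithm description.** Let $\mathcal F$ be a family of subsets of $V$. A committee $F\in\mathcal F$ votes for an object if any of its members does. We run the DSybil update on committees:

1. Each committee starts with trust $w_F=1/|\mathcal F|$.
2. An object is *overwhelming* if the committees voting for it have total trust at least 1. Recommend any overwhelming object. If there is none, recommend a uniformly random object.
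3. If the object was good and not overwhelming, double the trust of its committees. If it was bad, halve their trust.

**Guarantees against the worst-case attack.** An *honest weighting* assigns weights $u_F\ge0$ to the committees, with $u_F=0$ unless $F\subseteq H$. It appears only in the analysis. Write

$$\|u\|=\sum_F u_F,\qquad u[B]=\sum_{F:\,F\cap B\ne\emptyset}u_F .$$

The *coverage* of an object with voter set $B$ is $u[B]$.

**Lemma 1.** *Let $u$ be an honest weighting and $q>0$. Suppose that in every round, the total coverage of the good objects is at least $q$ times the menu size. Let $W$ be the total coverage of the bad objects consumed. Then*

$$E[L]\le 2+\frac2q\Big(\|u\|\log_2(2|\mathcal F|)+E[W]\Big).$$

*If guides never vote for bad objects, then $W=0$.*

*Proof.* Let $X$ count the rounds with no overwhelming object, and let $X'$ count those among them in which a good object is consumed. Total trust starts at 1. It rises only in these $X'$ rounds, by less than 1 each time. It falls by at least $1/2$ whenever a bad overwhelming object is consumed. So at most $2+2X'$ such objects are consumed, and

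$$L\le(X-X')+2+2X'\le2+2X.$$

A trust value is doubled only when it is below 1, so $w_F<2$ always. Hence the potential $\Phi=\sum_Fu_F\log_2(|\mathcal F|w_F)$ starts at 0 and never exceeds $\|u\|\log_2(2|\mathcal F|)$. Its decreases sum to $W$. In each round counted by $X$, the conditional expectation of its increase from doubling is at least $q$. Therefore $qE[X]\le\|u\|\log_2(2|\mathcal F|)+E[W]$. ∎

The good objects of round $t$ have total coverage at least $u[S_t]$. So if $u[S_t]\ge1$ for all $t$ and menus have at most $K$ objects, Lemma 1 applies with $q=1/K$.

### 5.2. Committees from One Spanning Forest

**Algorithm description.** Take a spanning tree of each component of $G$, and list the identities tree by tree in depth-first preorder. Let $\mathcal F_0$ consist of all intervals of this list. Then $|\mathcal F_0|\le N^2$, and $\mathcal F_0$ contains every singleton.

**Guarantees against the worst-case attack.** A *run* in a list is a maximal interval of guides. The next observation comes from [12].

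**Lemma 2.** *If a tree on a subset of $V$ has $b$ edges with exactly one endpoint in $H$, then its preorder has at most $b+1$ runs.*

*Proof.* The depth-first walk crosses each edge twice. It therefore switches between guides and other identities $2b$ times, and has at most $b+1$ runs. The preorder is a subsequence of the walk, and deleting entries cannot increase the number of runs. ∎

**Theorem 3.** *Let $\Gamma$ have $c$ components, and run the algorithm with $\mathcal F_0$.*

*(a) If menus have at most $K$ objects, then $E[L]=O(K(c+g)\log N)$.*

*(b) Suppose that at least a fraction $p$ of each menu is good, and that there are $Q$ good objects in all. After $G$ is fixed, let each guide vote for each good object independently with probability $k/n$, for an integer $1\le k\le n$. Then with probability at least $1-Qe^{-k/25}$ over these votes,*

$$E[L]=O\!\left(\frac1p\Big(1+\frac{c+g}{k}\Big)\log N\right).$$

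*This holds even if the adversary can make up to $pk/16$ guides vote for each bad object.*

*Proof.* At most $c$ of the trees contain a guide, so the list has at most $c+g$ runs by Lemma 2. Giving each run weight 1 proves (a).

For (b), divide the guides, in list order, into $k$ consecutive blocks of at least $\lfloor n/k\rfloor\ge n/(2k)$ guides. Cutting the runs at block boundaries leaves at most $k+c+g$ disjoint intervals of guides. Give each weight $4/k$, so that $\|u\|\le4+4(c+g)/k$.

Fix a good object. Each block contains one of its voters with probability at least $1-e^{-1/2}>0.393$, independently of the other blocks. By Hoeffding's inequality, fewer than $k/4$ blocks do so with probability at most $e^{-2(0.143)^2k}\le e^{-k/25}$. So with the stated probability every good object has coverage at least 1, and we may take $q=p$.

The weighted intervals are disjoint, so a bad object has coverage at most $(4/k)(pk/16)=p/4$. Thus $W\le pL/4$, and Lemma 1 gives $E[L]\le4+(4/p)\|u\|\log_2(2N^2)$. ∎

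### 5.3. Committees for Every Voting Pattern

**Algorithm intuition.** Random voters are spread out along any fixed list. Arbitrary voters may sit together in the list even when they are well spread in the network. We therefore take intervals from many random subtrees. Each subtree is unlikely to use any given narrow link, yet has a fair chance of reaching any set that can receive a large flow.

We need one published result.

**Fact 4** (Räcke [16]; for this form see [2] and [19, §15.2–15.3]). *Given a connected graph $G$ on $N$ vertices, one can compute in polynomial time a probability distribution $\mu$ on polynomially many trees $T$ with the following property. The trees have the same vertices as $G$ but need not be subgraphs of it. Give each tree edge $e$ a capacity $\kappa_T(e)$, equal to the number of edges of $G$ between the two sides of $T-e$. Then for some $\alpha=O(\log N)$ and every vertex set $X$,*

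$$|\partial_GX|\le\kappa_T(\partial_TX)\ \text{ for every }T,\qquad \sum_T\mu_T\,\kappa_T(\partial_TX)\le\alpha\,|\partial_GX|. \tag{3}$$

If $G$ is disconnected, apply Fact 4 to each component and select all the trees with one common uniform random number. This gives a distribution on polynomially many forests that satisfies (3). Every capacity is at least 1.

**Algorithm description.** Put $\ell=\lceil\log_2N\rceil$ and $\beta=2(2\ell+1)$. Powers of two below may have negative exponents.

*Regions.* In each tree of a forest $T$, choose a vertex $r$ whose removal leaves components of at most half the size. Call that tree the *region* $C_r$, remove $r$, and recurse on the components. Every vertex $r$ receives one region. Every vertex, and hence every edge, lies in at most $\ell+1$ regions. Every path of $T$ lies in $C_r$ for some $r$ on the path, namely the first of its vertices to be removed.

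*Random subtrees.* Fix $T$, $r$ and a scale $\rho\in\{1,2^{-1},\dots,2^{-2\ell}\}$. Root $C_r$ at $r$ and set $a(r)=1$. For any other $v\in C_r$, let $a(v)$ be the largest power of two not exceeding

$$\min\Big\{1,\ \rho\cdot\min_{e\text{ on the path from }r\text{ to }v}\kappa_T(e)\Big\}.$$

These values lie in $[\rho,1]$ and do not increase away from the root. Keep the edge from $v$ to its parent $v'$ independently with probability $a(v)/a(v')$. Let $R$ be the resulting component of $r$. Then

$$\Pr[v\in R]=a(v),\qquad \Pr[e\in R]\le\rho\,\kappa_T(e). \tag{4}$$

*The family.* For each triple $(T,r,\rho)$, draw $\nu$ independent copies of $R$, where $\nu$ is a polynomial in $N$ fixed below. Let $\mathcal F$ consist of $\mathcal F_0$ and all intervals of the preorders of these samples.

SybilCover is the algorithm of Section 5.1 run on $\mathcal F$. The family has polynomial size and is built in polynomial time, and each round takes polynomial time. Since $\mathcal F\supseteq\mathcal F_0$ and $\log|\mathcal F|=O(\log N)$, Theorem 3 holds for SybilCover too.

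**Guarantees against the worst-case attack.** The next lemma is a version of the analysis in [9].

**Lemma 5.** *Suppose a flow in $C_r$ sends a total of $\varphi\le1$ from $r$ to a set $S$, with at most $\rho\,\kappa_T(e)$ on each edge $e$. Then $\Pr[R\cap S\ne\emptyset]\ge\varphi/\beta$.*

*Proof.* Assume $\varphi>0$, and let $\varphi_v$ be the flow ending at $v\in S$. Define

$$Y=\sum_{v\in S}\varphi_v\,\frac{\mathbf 1[v\in R]}{a(v)},$$

so that $E[Y]=\varphi$. Let $v\wedge w$ denote the lowest common ancestor. Since $\Pr[v,w\in R]=a(v)a(w)/a(v\wedge w)$,

$$E[Y^2]=\sum_{v\in S}\varphi_v\sum_{w\in S}\frac{\varphi_w}{a(v\wedge w)}.$$

Fix $v$ and a value $\theta$ that $a$ takes on the path from $r$ to $v$. Let $b$ be the first vertex of that path with $a(b)=\theta$. Every $w$ with $a(v\wedge w)=\theta$ lies in the subtree of $b$. The flow ending in that subtree is at most 1 and crosses every edge between $r$ and $b$. By the definition of $a(b)$, it is less than $2\theta$.

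So each of the at most $2\ell+1$ values of $\theta$ contributes at most 2 to the inner sum. Hence $E[Y^2]\le\beta\varphi$, and $\Pr[Y>0]\ge E[Y]^2/E[Y^2]\ge\varphi/\beta$. ∎

We can now show that one family works for all honest sets and voting patterns at once.

**Theorem 6.** *With probability at least $1-2^{-N}$, the family $\mathcal F$ has the following property. For every $H\subseteq V$ and all $y,z\ge0$ with $y(H)\ge1$, there is an honest weighting $u$ such that*

$$\|u\|=O\big(y(H)\log^2N+z\,|\partial_GH|\log^3N\big),$$

*and $u[S]\ge1$ for every $S\subseteq H$ served by $(y,z)$.*

*Proof.* **Step 1: the samples are representative.** Let $\varepsilon=1/(2\beta N)$. For each triple $(T,r,\rho)$ we require:

- for every $S\subseteq V$, the fraction of samples meeting $S$ is at least $\Pr[R\cap S\neq\emptyset]-\varepsilon$;
- for every edge $e$ of $C_r$, the fraction of samples containing $e$ is at most $\Pr[e\in R]+\varepsilon$.

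Each requirement fails with probability at most $e^{-2\nu\varepsilon^2}$, and there are at most $2^N\mathrm{poly}(N)$ of them. So for a large enough polynomial $\nu$, all of them hold with probability at least $1-2^{-N}$. Assume that they do.

**Step 2: the weighting.** Fix $H,y,z$, and set $y=0$ outside $H$. Raise $z$ to the smallest power of two that is at least $\max\{z,2^{-2\ell}\}$. Served sets remain served. Since $|\partial_GH|\le2^{2\ell}$, the new value of $z|\partial_GH|$ is at most 1 plus twice the old value, which the claimed bound absorbs.

For each $T$ and $r$, let $\sigma_r$ be the smallest power of two that is at least $\max\{2^{-\ell},\min\{1,y(C_r)\}\}$. Let $\rho_r=\min\{1,z/\sigma_r\}$, which is one of the allowed scales. Then

$$\sigma_r\le1,\qquad\sigma_r\rho_r\le z,\qquad\sum_r\sigma_r\le1+2(\ell+1)\,y(H). \tag{5}$$

The last inequality uses $\sigma_r\le2^{-\ell}+2y(C_r)$ and the bound on the number of regions containing a vertex.

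For each $T$, each $r$, and each of the $\nu$ samples for $(T,r,\rho_r)$, add weight $2\beta\mu_T\sigma_r/\nu$ to every run in the sample's preorder. Runs are committees contained in $H$, so this defines an honest weighting $u$.

**Step 3: the weighting is light.** By (4), Step 1 and $\varepsilon N\le1$, the samples for $(T,r,\rho_r)$ contain on average at most $1+\rho_r\kappa_T(\partial_TH\cap E(C_r))$ edges of $\partial_TH$. Lemma 2, (5) and (3) now give

$$\begin{aligned}\|u\|&\le2\beta\sum_T\mu_T\sum_r\sigma_r\Big(2+\rho_r\,\kappa_T\big(\partial_TH\cap E(C_r)\big)\Big)\\&\le2\beta\Big(2+4(\ell+1)\,y(H)+(\ell+1)\,z\,\alpha\,|\partial_GH|\Big).\end{aligned}$$

This is the claimed bound.

**Step 4: the weighting covers every served set.** Let $(y,z)$ serve $S$, and fix $T$. For any $X$ with $S\subseteq X\subseteq V$, put $A=X\cap H$. Since $\partial_\Gamma A\subseteq\partial_GX$, inequalities (3) and (1) give

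$$y(X)+z\,\kappa_T(\partial_TX)\ \ge\ y(A)+z\,|\partial_\Gamma A|\ \ge\ 1.$$

By the max-flow min-cut theorem, one unit can be sent to $S$ in $T$, with supplies $y_v$ and capacities $z\kappa_T(e)$. Decompose this flow into simple paths, allowing single vertices. Assign each path to a vertex $r$ on it whose region contains it.

Let $\varphi_r$ be the flow assigned to $r$, so that $\sum_r\varphi_r=1$. The paths assigned to $r$ start in $C_r$, and therefore $\varphi_r\le\min\{1,y(C_r)\}\le\sigma_r$.

Keep only the part of each such path from $r$ onward, and divide its flow by $\sigma_r$. This sends $\varphi_r/\sigma_r\le1$ from $r$ to $S$ within $C_r$. An edge $e$ carries at most $\min\{1,z\kappa_T(e)/\sigma_r\}$, which is at most $\rho_r\kappa_T(e)$ because $\kappa_T(e)\ge1$. So Lemma 5 applies at scale $\rho_r$.

Because $S\subseteq H$, any sample that meets $S$ has a run that meets $S$. With Step 1, we obtain

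$$u[S]\ \ge\ \sum_T\mu_T\sum_r2\beta\sigma_r\Big(\frac{\varphi_r}{\beta\sigma_r}-\varepsilon\Big)\ \ge\ 2-2\beta\varepsilon N\ =\ 1.\qquad∎$$

**Theorem 7.** *Against every attack with at most $g$ attack edges, SybilCover has the following guarantees.*

*(a) If menus have at most $K$ objects, then $E[L]=O(K\Delta\log^4N)$.*

*(b) Let $\mathcal S$ be any fixed family of nonempty sets of guides. Suppose that in each menu, at least a fraction $q$ of the objects are good and have a voter set containing a member of $\mathcal S$. Then for menus of any size,*

$$E[L]=O\big(q^{-1}\,\Delta(\Gamma,\mathcal S,g)\log^4N\big).$$

*Proof.* In (a), put $\mathcal S=\{S_1,\dots,S_m\}$ and $q=1/K$. Apply Theorem 6 to an optimal solution of (2). This gives an honest weighting with $\|u\|=O(\Delta(\Gamma,\mathcal S,g)\log^3N)$ and $u[S]\ge1$ for all $S\in\mathcal S$. Lemma 1 then gives the bound.

If the event of Theorem 6 fails, use weight 1 on each singleton guide instead. Lemma 1 gives loss $O(q^{-1}N\log N)$. This case has probability at most $2^{-N}$, so it adds only $O(1/q)$. ∎

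### 5.4. Further Extensions

**Careless guides.** In the weighting of Theorem 6, the committees containing any one identity have total weight at most $2\beta(\ell+1)$. Indeed, the identity lies in at most $\ell+1$ regions of each forest, and in at most one run of each sample. By the term $W$ in Lemma 1, each vote by a guide for a consumed bad object adds $O(q^{-1}\log^2N)$ to the bounds of Theorem 7.

**Choosing the guides.** The algorithm does not depend on $H$. We may therefore apply Theorem 7 to any subset of the guides that meets its hypotheses, counting the edges leaving that subset as attack edges. For example, we may exclude a user who accepts every link request.

## 6. A Deeper Look

**SybilCover is nearly optimal on every instance with bounded menus.** The following lower bound is proved in the appendix.

**Theorem 8.** *Fix any honest instance $\mathcal I$ with $n$ guides, and any $g\ge0$. Consider any randomized algorithm, even one that knows $\mathcal I$ and $g$ and has unlimited running time. There is an attack under which*

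$$E[L]\ge\Delta/32-2.$$

*The attack uses at most $n$ sybil identities and at most $g$ attack edges. In each round it adds at most one bad object per good object.*

Let $\mathrm{OPT}$ be the least worst-case expected loss of any algorithm designed for $\mathcal I$. The worst case ranges over attacks with at most $N$ identities, $g$ attack edges and $K$ objects per menu. Theorems 7 and 8 give the following.

**Corollary 9.** *If $N\ge2n$ and each round of $\mathcal I$ has at most $K/2$ good objects, then the expected loss of SybilCover is $O(K\log^4N)\cdot(\mathrm{OPT}+1)$.*

**One logarithm is necessary.** An algorithm that is not told the instance cannot achieve loss $O(\Delta)$ in general. The next result, also proved in the appendix, shows this because $\Delta\le1+g$ on connected honest networks.

**Proposition 10.** *For every even $g\ge2$ and integer $b\ge1$, there is a tree $G$ on $N=1+g(2^b-1)$ identities with the following property. Every algorithm has expected loss at least $\frac g4\log_2(N/g)$ on some instance and attack in $G$ with a connected honest network, at most $g$ attack edges and two objects per menu.*

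**Lifespan, population and connectivity.** Yu et al. [22] found that without a network, long voting records matter much more than many voters. The network dimension shows how links change this.

**Proposition 11.** *Write $\Delta_{\mathcal S}=\Delta(\Gamma,\mathcal S,g)$.*

*(a) If some $D$ guides together meet every set in $\mathcal S$, then $\Delta_{\mathcal S}\le D$. If $\Gamma$ has no edges, $\Delta_{\mathcal S}$ is exactly the fractional version of the least such $D$.*

*(b) If $\Gamma$ has $c$ components, then $\Delta_{\mathcal S}\le c+g$.*

*(c) Suppose $H$ splits into $c$ communities, each inducing a graph with edge expansion at least $\phi>0$. If all sets in $\mathcal S$ have at least $k$ members, then $\Delta_{\mathcal S}\le2c+g/(\phi k)$.*

*(d) Suppose all sets in some nonempty subfamily of $\mathcal S$ have at most $b$ boundary edges in $\Gamma$, where $b>0$. If each guide lies in at most a fraction $\theta$ of these sets, then $\Delta_{\mathcal S}\ge\min\{1/\theta,\ g/b\}$.*

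*(e) If $\Gamma$ is the $s\times s$ grid and $\mathcal S$ consists of its $w\times w$ subsquares, then $\Delta_{\mathcal S}=\Theta(\min\{s^2/w^2,\ 1+g/w\})$.*

*Proof.* (a) With $z=0$, or with no edges, condition (1) says just that $y(S)\ge1$.

(b) Take $z=1$, and $y=1$ at one vertex of each component. A nonempty set contains a whole component or has a boundary edge.

(c) Spread a supply of 2 evenly over each community, and take $z=1/(\phi k)$. If $A$ contains more than half of some community, then $y(A)\ge1$. Otherwise $|\partial_\Gamma A|\ge\phi|A|\ge\phi k$.

(d) Averaging (1) with $A=S$ over the subfamily gives $\theta\,y(H)+bz\ge1$. Hence $y(H)+gz\ge\min\{1/\theta,g/b\}$.

(e) For the lower bound, apply (d) to $\lfloor s/w\rfloor^2$ disjoint squares with $b=4w$, and recall that $\Delta_{\mathcal S}\ge1$. The choice $y\equiv1/w^2$, $z=0$ gives the first upper bound.

For the second, put $y=1/s$ on the top row and take $z=1/w$. Let $A$ contain a square. If each of the $w$ grid rows through the square has a boundary edge of $A$, then (1) holds. Otherwise $A$ contains a full row. Each of the $s$ columns then lies in $A$ or has a boundary edge, and so contributes at least $1/s$. ∎

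By (a) and Theorem 8, small fractional dimension is necessary for every voting pattern when there is no network. By (c), expansion is needed only within communities, however weakly they are joined.

Part (d) shows that the ratio $g/k$ in Theorem 3 is inherent. Suppose $\Gamma$ has bounded degree, $O(k)$ guides vote per round, and each guide votes in an $O(k/n)$ fraction of the rounds. Then $\Delta=\Omega(g/k)$ for all $g\le n$.

Part (e) shows that the location of voters matters as well as their number. A compact neighborhood of $w^2$ voters divides the effect of the attack edges only by $w$, the order of its perimeter.

## 7. Conclusion

For one user, bounded menus and a fixed undirected network, a single linear program determines the optimal loss of every instance, up to a polylogarithmic factor and an additive constant. One polynomial-time algorithm achieves this without being told the instance.

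Our results are theoretical, and the full committee family is too large for direct deployment. The best general factor in front of $\Delta$ lies between $\log N$ and $\log^4N$. It also remains open to characterize each instance when menus are large, when trust is directed, or when the network changes over time.

## Appendix

**Proof of Theorem 8.** We may assume $\Delta\ge64$, since otherwise the bound is negative.

*The dual program.* By linear programming duality applied to (2), there are numbers $\lambda_{t,A}\ge0$, indexed by rounds $t$ and sets $S_t\subseteq A\subseteq H$, such that

$$\sum_{t,A}\lambda_{t,A}=\Delta,\qquad\sum_{t,A:\,v\in A}\lambda_{t,A}\le1\ \text{ for all }v\in H,\qquad\sum_{t,A}\lambda_{t,A}\,|\partial_\Gamma A|\le g.$$

Applying the middle inequality to a member of $S_t$ shows that $\sum_A\lambda_{t,A}\le1$ for each $t$.

*Choosing what to clone.* Independently for each $t$, set $A_t=A$ with probability $\lambda_{t,A}/8$, and set $A_t=\emptyset$ with the remaining probability. Call round $t$ *contested* if $A_t\ne\emptyset$, and let $Z$ be the number of contested rounds. Put $J(v)=\{t:v\in A_t\}$, and define

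$$N'=\sum_{v\in H}\big(2^{|J(v)|}-1\big),\qquad g'=\sum_{(v,w)}\big(2^{|J(w)\setminus J(v)|}-1\big).$$

The second sum runs over ordered pairs of neighbors in $\Gamma$. These two quantities will be the numbers of sybil identities and attack edges.

If $Y$ is a sum of independent indicators with mean $\eta/8$, where $\eta\le1$, then

$$E[2^Y-1]\le e^{\eta/8}-1\le\eta\,(e^{1/8}-1)\le\eta/7.$$

This applies to each $|J(v)|$, so $E[N']\le n/7$. It also applies to $|J(w)\setminus J(v)|$, with

$$\eta=\eta_{vw}=\sum_{t,A:\ w\in A,\ v\notin A}\lambda_{t,A}\le1.$$

Since $\sum_{(v,w)}\eta_{vw}=\sum_{t,A}\lambda_{t,A}|\partial_\Gamma A|\le g$, we get $E[g']\le g/7$.

By Markov's inequality, each of the events $N'>n$ and $g'>g$ has probability at most $1/7$. If $g=0$, the second has probability 0. The variable $Z$ has mean $\Delta/8$ and variance at most $\Delta/8$, so Chebyshev's inequality gives $\Pr[Z<\Delta/16]\le32/\Delta\le1/2$. These probabilities sum to less than 1. We can therefore fix the sets $A_t$ so that

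$$N'\le n,\qquad g'\le g,\qquad Z\ge\Delta/16.$$

*The network.* The identities are the pairs $(v,\xi)$ with $v\in H$ and $\xi\in\{0,1\}^{J(v)}$. Join $(v,\xi)$ to $(w,\zeta)$ when $vw$ is an edge of $\Gamma$ and $\xi,\zeta$ agree on $J(v)\cap J(w)$.

Draw a uniformly random bit $x_t$ for each contested round. The guides are

$$H_x=\{(v,x|_{J(v)}):v\in H\}.$$

For every $x$, this set induces a copy of $\Gamma$, and exactly $N'$ identities lie outside it. If $w$ is a neighbor of $v$ in $\Gamma$, then the guide $(v,x|_{J(v)})$ is adjacent to $2^{|J(w)\setminus J(v)|}$ copies of $w$. Exactly one of them is a guide. So there are exactly $g'$ attack edges.

*The rounds.* In an uncontested round, offer only the good objects, and let every copy of each guide vote as that guide does.

In a contested round $t$, consider each good object of $\mathcal I$, and let $B\subseteq S_t\subseteq A_t$ be the guides voting for it. Offer two objects in its place, of types 0 and 1. The object of type $i$ receives the votes of all $(v,\xi)$ with $v\in B$ and $\xi_t=i$. Objects of type $x_t$ are good, and the others are bad.

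The good object receives exactly the guide votes prescribed by $\mathcal I$, and its twin receives no guide votes. So for every $x$, this is a valid attack on $\mathcal I$.

*The loss.* The network, menus and votes do not depend on $x$. The feedback before round $t$ depends only on the algorithm's coins and the bits of earlier rounds. Hence in a contested round $t$, the type recommended is independent of $x_t$, and is bad with probability $1/2$. The expected loss, averaged over $x$, is $Z/2\ge\Delta/32$. Some fixed $x$ achieves at least this much. ∎

*Remark.* The bound survives, with $\Delta-1$ in place of $\Delta$, if Alice is a guide whose position in $G$ is known. Discard the dual variables whose sets contain her, which have total weight at most 1. She is then never cloned.

**Proof of Proposition 10.** Let $h=2^b-1$. The tree consists of a center and $g$ paths of $h$ vertices attached to it, grouped into $g/2$ pairs. The center is a guide.

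For each pair, draw $x$ uniformly and independently from $\{0,\dots,h\}$. The guides in that pair are the first $x$ vertices of its left path and the first $h-x$ vertices of its right path. The honest network is connected, and each path contains at most one attack edge.

For a threshold $j\in\{1,\dots,h\}$, consider a round with two objects. The only voter for one is the $j$th left vertex, which is a guide exactly when $x\ge j$. The only voter for the other is the $(h-j+1)$th right vertex, which is a guide exactly when $x<j$. The object with a guide's vote is good, and the other is bad.

For each pair in turn, present the $b$ thresholds of a binary search for $x$. Given the past, each of the two objects is good with probability $1/2$. The expected loss is therefore $gb/4$, and some fixed choice of the values $x$ achieves at least this much. Finally, $N\le g2^b$ gives $b\ge\log_2(N/g)$. ∎
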